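# Posterior Sampling Emerges without Tuning in Large Hebbian Winner-Take-All Circuits with White Input Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nessler, Pfeiffer, Buesing and Maass showed that spike-timing-dependent plasticity (STDP) turns a winner-take-all (WTA) circuit into a Bayesian sampler, provided that firing noise, weight dependence and adaptive excitability are exactly matched. We prove that a large circuit with white input noise needs no such match. We study $K$ linear neurons with hard competition and additive, normalized Hebbian plasticity. Their input is a bounded hidden cause from a subspace of fixed dimension $r$, plus white Gaussian noise on more than $K+r$ input lines.

As $K\to\infty$, in every stable state of learning, the winner given the informative part of the input becomes a sample from the posterior of a mixture model. This model has the true noise variance, and its means satisfy first- and second-order conditions for maximum likelihood. The result allows Gaussian membrane noise of any fixed strength, including none. If the causes lie on a line, as they do for any two categories, every stable state asymptotically samples from the true posterior, whatever the bounded prior. With positive membrane noise, the mean learning dynamics reaches a stable state from almost every initial condition.

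## Author Summary

Theories of Bayesian computation in the brain usually derive neurons and synapses from the calculation they should perform. This leaves open whether the calculation survives in a circuit that was not designed for it. We study a classical circuit in which the most strongly driven neuron fires and strengthens its active synapses. In the limit of many neurons and under white input noise, its stable states sample from a posterior distribution. Learning converts irrelevant fluctuations of the input into the amount of randomness that Bayes' rule requires.

## Introduction

The variability of cortical responses may represent uncertainty, with each response a sample from a posterior distribution [1]. Nessler et al. [2] showed how this code can be learned. In their spike-based Expectation Maximization (SEM), each output spike of a WTA circuit samples a hidden cause, and STDP fits the generative model.

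Their theory has three matched ingredients:

- Firing is stochastic, with a rate exponential in the membrane potential.
- Potentiation decreases exponentially with the weight, with the same exponent.
- A third exponential rule stores the logarithm of the prior in the excitability.

If the first two exponents differ, the circuit uses a power of the likelihood. The authors regard stochastic firing and the weight dependence as essential, while noting that measurements do not determine the latter. So is Bayesian computation a generic property of competitive circuits, or only of tuned ones?

We remove all three ingredients. What remains is classical competitive learning [3–5], an online form of spherical $K$-means. With one neuron per cause, such hard assignment gives biased estimates of overlapping causes [6,7] and represents no uncertainty.

We show that with many neurons and white input noise the conclusions of SEM return. They hold in **every stable state** of the learning rule, with no assumption that the weights are random, orthogonal or globally optimal. For causes on a line we also prove what SEM does not provide: the learned model is asymptotically the true one.

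## Results

We first define the circuit and a generative model. We then state the results on inference, on the learned model and on convergence. All proofs are given in Methods.

### Definition of the network model

A hidden cause $\mu$ is drawn from a prior $P^*$, supported in the ball of radius $R$ of an $r$-dimensional subspace $V\subset\mathbb R^n$. The centered input activation and the membrane potentials are

$$y=\mu+\zeta,\qquad u_k=w_k\cdot y+\sigma\varepsilon_k,\qquad |w_k|^2=1-\sigma^2,\qquad k=1,\dots,K. \tag{1}$$

Here $\zeta\in\mathbb R^n$ and $\varepsilon\in\mathbb R^K$ are independent standard Gaussian vectors, and $0\le\sigma<1$. For $\sigma=0$ the neurons are deterministic.

Inputs are drawn independently. Each evokes one spike, from the neuron $\kappa$ with the largest potential $M=\max_k u_k$. Only this neuron learns:

$$w_\kappa\leftarrow |w_\kappa|\,\frac{w_\kappa+\eta y}{|w_\kappa+\eta y|}. \tag{2}$$

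The normalizations in Eq. (1) are a choice of units. Any positive input variance, common weight norm and membrane noise level reduce to this form by rescaling $y$, $u$ and $\eta$. The circuit is given neither these quantities nor $V$ or $P^*$.

**Stable states.** Let $1_k$ be the indicator of $\kappa=k$ and let $\pi_k=E1_k$. The mean dynamics of Eq. (2) is

$$\dot w_k=E[y1_k]-\lambda_kw_k,\qquad \lambda_k=E[(w_k\cdot y)1_k]/|w_k|^2. \tag{3}$$

This is gradient ascent of $J(W)=EM$ on a product of spheres. We call $W$ *stable* if the spherical gradient and Hessian with respect to each single weight vector satisfy

$$|\nabla_kJ|<\pi_k/K,\qquad \nabla_k^2J\prec(\pi_k/K)\,I. \tag{4}$$

For $\sigma=0$ we also require distinct weight vectors, so that these derivatives exist. Every local maximum of $J$ is stable.

**Generative probabilistic model.** Let $x$ be the projection of $y$ onto $V$, with density $p^*$. It is a sufficient statistic, so $P^*(\cdot\,|x)$ is the posterior of an ideal observer of the whole input.

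Let $\varphi$ be the standard Gaussian density, on $\mathbb R$ or on $V$, and let $Q$ be the standard Gaussian upper tail. Define $\tau$ by $KQ(\tau)=1$, so that $\tau\sim\sqrt{2\log K}$. Write $w_k=a_k+\xi_k$ with $a_k\in V$ and $\xi_k\perp V$. The *preferred cause* of neuron $k$ is $\theta_k=\tau a_k$.

For a prior $\rho$ on $V$ put $p_\rho(x)=\int\varphi(x-\theta)\rho(d\theta)$. We associate with the circuit the prior and posterior

$$\rho_K=\frac1K\sum_k\delta_{\theta_k},\qquad p(k|x)=\frac{\varphi(x-\theta_k)}{\sum_j\varphi(x-\theta_j)}. \tag{5}$$

**Standing assumption for Theorems 1–3.** Fix $r$, $P^*$ and $\sigma_0<1$. Consider any sequence of circuits with $K\to\infty$, $n>K+r$ and $0\le\sigma\le\sigma_0$, each in a stable state. Since the sequence is arbitrary, all limits are uniform over stable states.

### Hard competition performs Bayesian computation

**Theorem 1.** *Under the standing assumption,*

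$$E\sum_{k=1}^K\big|P(\kappa=k\,|\,x)-p(k|x)\big|\to0.$$

*The priors $\rho_K$ are tight, and $\theta_\kappa-E[x|\kappa]\to0$ in probability.*

Each spike is thus asymptotically a posterior sample, and its meaning can be read from the spike-triggered average. For $\sigma=0$ all randomness of the sample comes from $y-x$, the part of the input that says nothing about the cause.

**The role of the input noise.** The following heuristic explains Eq. (5). To win, a neuron must reach a potential close to $\tau$. Given $x$, its potential has mean $\theta_k\cdot x/\tau$ and variance $1-|\theta_k|^2/\tau^2$. The mean multiplies its chance of reaching $\tau$ by $e^{\theta_k\cdot x}$, and the reduced variance multiplies it by $e^{-|\theta_k|^2/2}$. The product is the likelihood ratio $\varphi(x-\theta_k)/\varphi(x)$.

This reasoning treats the neurons as independent, although they share the same input noise. The main step of the proof shows that stability forces them to compete as if they were independent.

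### Hebbian plasticity reaches the fixed points of Expectation Maximization

**Theorem 2.** *Under the standing assumption the following hold.*

*(a) With Euler's constant $\gamma$,*

$$\tau\,(J-\tau)=E\log p_{\rho_K}(x)-E\log\varphi(x)+\gamma+o(1).$$

*(b) Let $\rho$ be a weak limit point of $\rho_K$. Draw $x$ from $p^*$, and then $\theta$ from the posterior given $x$ under the prior $\rho$. Almost surely,*

$$E[x|\theta]=\theta,\qquad \operatorname{Cov}(x|\theta)\preceq I. \tag{6}$$

By (a), the Hebbian objective ranks stable states by their log-likelihood. The first condition in Eq. (6) is the fixed point equation of Expectation Maximization (EM) for the means. The second says that splitting a component cannot raise the likelihood to second order. Together they give guarantees for every $r$.

**Corollary.** *In Theorem 2(b), let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $\theta$ given $x$.*

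1. *On average the circuit is not overconfident: $E(\mu-m)(\mu-m)^\top\preceq E\Sigma$.*
2. *The mean squared error of $m$ is at most that of the best affine estimator of $\mu$.*
3. *If distinct causes are at least $\Delta$ apart, the cause nearest to $\theta$ is the true one with probability at least $1-8r/\Delta^2$.*

### Every stable state is correct for causes on a line

**Theorem 3.** *In addition to the standing assumption, let $P^*$ be supported on an affine line. Then $\rho=P^*$ is the only solution of Eq. (6). Consequently $\rho_K\to P^*$ weakly, and*

$$E\,d_{\rm BL}\big(\operatorname{Law}(\theta_\kappa|x),\,P^*(\cdot\,|x)\big)\to0,$$

*where $d_{\rm BL}$ is the bounded Lipschitz distance.*

The prior may be discrete, continuous or multimodal, and no separation is required. For two categories with any overlap and any frequencies, label each neuron by the category nearest to $\theta_k$. The circuit then reports each category with its true posterior probability in the limit.

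For comparison, EM with equal mixing weights and one component per cause has bad local maxima already for three causes on a line [8].

### Convergence of learning

**Theorem 4.** *Fix $K$, $n$ and $\sigma>0$. For almost every $W(0)$, the solution of Eq. (3) converges to a stable state. For such $W(0)$ and every sufficiently large $T$, the weights after $\lfloor T/\eta\rfloor$ steps of Eq. (2) are stable with probability tending to one as $\eta\to0$.*

Theorems 3 and 4 combine as follows. For a bounded prior on a line and any desired accuracy, every sufficiently large circuit with $n>K+r$ and $0<\sigma\le\sigma_0$ learns to sample from the true posterior to that accuracy. This holds from almost every initial condition, with high probability when learning is slow.

### Binary spike inputs

The results transfer to the population code of [2] when the evidence is spread over many weakly modulated inputs. Let each of $N$ variables $b_i\in\{\pm1\}$ be encoded by two input neurons, exactly one of which fires. Give their synapses onto neuron $k$ the weights $w_0\pm w_{ki}$. The common offset $w_0$ does not affect the winner.

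With $b$ in place of $y$, Eq. (2) potentiates the active synapse by $\eta$, depresses the silent one by $\eta$, and normalizes. This is an additive counterpart of the simple STDP rule in [2].

**Theorem 5.** *Fix $K$, $n$, $\sigma>0$, $T$ and a solution $W(t)$ of Eq. (3). Let $U$ be an $N\times n$ matrix with orthonormal columns whose largest row norm tends to zero as $N\to\infty$. Given $\mu$, let the $b_i$ be independent with means $(U\mu)_i$. Start from the weights $Uw_k(0)$ and make $\lfloor T/\eta\rfloor$ updates.*

*For a new input, let $x$ be the projection of $U^\top b$ onto $V$. As first $\eta\to0$ and then $N\to\infty$, the law of $(\mu,x,\kappa)$ converges to its law in the Gaussian circuit with weights $W(T)$. The exact posterior of $\mu$ given $b$ differs from $P^*(\cdot\,|x)$ by $o(1)$ in total variation.*

## Discussion

Each matched ingredient of SEM has a collective replacement. Input noise replaces stochastic firing, and the Gaussian tail supplies the exponential. Weight normalization produces the normalizing factor of the likelihood. The number of neurons that prefer a cause replaces adaptive excitability.

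The results have definite limits:

- They are asymptotic, and we prove no rate. The small parameter is $1/\sqrt{\log K}$, so convergence may be slow.
- The noise is white, and inhibition is idealized to one spike per input.
- For causes that do not lie on a line, we do not claim that every stable state represents the true prior.
- For $\sigma=0$ we characterize the stable states but do not prove convergence to them.

### Prior related work

SEM has been extended to exponential families [9] and to rate-based soft WTA networks [10]. These theories build the posterior into the response function and derive a matching plasticity rule. Sampling-like behavior of deterministic plastic networks has been observed in simulations [11]. Representing a prior by the density of preferred stimuli was proposed in [12]. The connection between extreme values and exponential choice probabilities is classical [13].

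The closest mathematical precedent for Theorem 1 is that good lossy compression of a long noisy sequence yields empirical posterior samples [14,15]. There the code must be near-optimal, and its distortion must be matched to the noise. Theorem 1 needs only stability against small changes of single neurons, and no matching.

For pure noise, hard assignment to many weakly correlated templates reproduces the templates [16], and the regular simplex is the global maximizer of $J$ [17]. We treat all stable states in the presence of a signal and use neither result.

Testing stability in an unused direction is an idea from low-rank optimization [18]. The gradient function and total positivity used for Theorem 3 are standard tools for mixtures [19]. Global convergence of univariate EM with free mixing weights is treated in [20]. Here the mixing weights cannot adapt, so stationarity with respect to them is unavailable.

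### Experimentally testable predictions of the model

In the setting of Theorem 3, preferred causes are distributed like the prior, rather than like the broader distribution of noisy stimuli. Firing rates equalize without rate homeostasis, since

$$\sum_k|\pi_k-1/K|\le\|p^*-p_{\rho_K}\|_1+o(1).$$

Most of a typical neuron's squared weight lies in uninformative directions, because $|a_k|=|\theta_k|/\tau$. These components generate the samples. If membrane noise is weak, replaying identical input should therefore abolish response variability that persists when only the stimulus is repeated.

## Methods

In the proofs of Theorems 1 and 2, $K$ is large. The positive constants $C,c$ depend only on $r$ and $R$, and $C_L$ may also depend on $L$. We write $P_\mu,E_\mu$ when the cause is fixed at any $\mu\in V$ with $|\mu|\le R$. The function $q_k(x)=P(\kappa=k|x)$ does not depend on $\mu$.

Cauchy–Schwarz applied to the likelihood ratio gives, for every event $A$,

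$$P_\mu(A)\le e^{2R^2}P_{\mu'}(A)^{1/2}. \tag{7}$$

We use Prékopa's theorem that marginals of log-concave functions are log-concave [21]. We also use Šidák's inequality for centered Gaussian vectors [22]:

$$P(|X_k|\le t_k\ \forall k)\ge\prod_kP(|X_k|\le t_k).$$

### Equilibrium conditions

For $j\ne k$ let $\delta_{kj}=\delta(u_k-u_j)1\{u_k=M\}$. That is, $E_\mu[Y\delta_{kj}]$ is the density of $u_k-u_j$ at zero, times $E_\mu[Y1\{u_k=M\}\,|\,u_k=u_j]$. Put

$$\delta_k=\sum_{j\neq k}\delta_{kj},\qquad H_{kj}=E\delta_{kj},\qquad H_k=E\delta_k.$$

Differentiation and Gaussian integration by parts give, for $e\perp w_k$,

$$\nabla_kJ=E[\mu1_k]+(H_k-\lambda_k)w_k-\sum_{j\ne k}H_{kj}w_j,\qquad \nabla_k^2J(e,e)=E[(e\cdot y)^2\delta_k]-\lambda_k|e|^2, \tag{8}$$

$$E[M1_k]=(1-\sigma^2)\lambda_k+\sigma^2H_k. \tag{9}$$

**Reduction to $\sigma>0$.** Three distinct points of a sphere are not collinear. For distinct weights, therefore, each $u_k-u_i$ with $i\ne j,k$ remains nondegenerate given $u_k=u_j$. The expressions in Eq. (8) are then continuous in $(W,\sigma)$ up to $\sigma=0$.

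Hence a stable state with $\sigma=0$ is a limit of stable states $\sqrt{1-\sigma^2}\,W$ with $\sigma>0$, and the winners converge almost surely. Choosing $\sigma$ small enough for each $K$, we may assume $\sigma>0$.

For $\sigma=0$, a weight vector different from all others wins on an open cone. Moving one of two equal vectors thus increases $J$. So local maxima have distinct weights and $\pi_k>0$, and they are stable as claimed.

**An unused direction.** Since $n>K+r$, some unit vector $e$ is orthogonal to $V$ and to all weights. Then $e\cdot y$ is standard Gaussian and independent of the potentials, and Eq. (4) gives $H_k-\lambda_k<\pi_k/K$. Taking inner products of $\nabla_kJ$ with $w_k$ and with $\xi_k$ yields

$$\sum_{j\ne k}H_{kj}\,w_k\cdot w_j\le E[(\mu\cdot w_k)1_k]+\pi_k/K, \tag{10}$$

$$\sum_{j\ne k}H_{kj}\,\xi_k\cdot\xi_j\le2\pi_k/K. \tag{11}$$

### Details to Bayesian computation

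The proof has four steps. Lemma 1 locates the winning potential and shows that the activity is shared among the neurons. Lemma 2 gives inequalities for arbitrary Gaussian vectors. Lemma 3 shows that stability makes the first of them nearly tight. Lemma 4 deduces that the neurons compete as if independent.

**Lemma 1.** *For all $|\mu|\le R$, all $t>0$ and every set $A$ of neurons:*

*(a) $P_\mu(\tau|M-\tau|>t)\le Ce^{-ct}$.*

*(b) $|A|/K\le C\,P_\mu(\kappa\in A)^{1/2}$.*

*(c) $P(|\theta_\kappa|>t)\le C/t$ and $\rho_K(|\theta|>t)\le C/\sqrt t$.*

**Proof.** Under $P_0$ each $u_k$ is standard Gaussian. A union bound and Eq. (7) give

$$P_\mu(M>\tau+t/\tau)\le Ce^{-t/2}.$$

Put $\epsilon_0=Q(R+1)/2$. Call $\ell\in[1,2\tau]$ *high* if $P_\mu(M>\ell)\le\epsilon_0$ for all $|\mu|\le R$. Then $\tau+C_0/\tau$ is high for a suitable constant $C_0$.

Fix $k$ and a high level $\ell$, and define

$$\Psi_\mu(\alpha)=e^{-\alpha\mu\cdot w_k}P_\mu\big(u_k>u_j-\alpha\,w_k\cdot w_j\ \ \forall j\ne k\big).$$

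This function is log-concave in $\alpha$. Eq. (10) says that $\Psi_\mu'(0)-\Psi_\mu(0)/K$ has nonpositive mean under $P^*$. For some $\mu$ we therefore have

$$P_\mu(\kappa=k)=\Psi_\mu(0)\ge e^{-\ell/K}\Psi_\mu(\ell).$$

Let $M_k=\max_{j\ne k}u_j$. Shifting the Gaussian vector $u$ by $\ell$ times the $k$-th column of its covariance matrix gives

$$\Psi_\mu(\ell)=e^{-\ell^2/2}E_\mu\big[e^{-\ell u_k};\ u_k+\ell>M_k\big].$$

The function $v\mapsto P_\mu(M_k\le\ell\,|\,u_k=v)$ is log-concave and has mean at least $1-\epsilon_0$. The events $u_k\le0$ and $u_k\ge1$ both have probability at least $2\epsilon_0$. The function thus reaches $1/2$ on both half-lines, and so it is at least $1/2$ on $[0,1]$.

The density of $u_k$ on $[0,1]$ is at least $\varphi(R+1)$. Hence $\Psi_\mu(\ell)\ge ce^{-\ell^2/2}/\ell\ge cQ(\ell)$. With $\bar p(x)=\sup_{|\mu|\le R}\varphi(x-\mu)$, we obtain

$$\int\bar p\,q_k\,dx\ge cQ(\ell)\qquad\text{for every }k\text{ and every high }\ell. \tag{12}$$

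For (b), take $\ell=\tau+C_0/\tau$, so that $Q(\ell)\ge c/K$. Sum over $A$ and apply Cauchy–Schwarz, using $\int\bar p(x)^2/\varphi(x-\mu)\,dx\le C$.

For (a), summing Eq. (12) over all $k$ shows that $KQ(\ell)\le C$ for every high $\ell$. Thus $\ell_1=\tau-C_1/\tau$ is not high for a large constant $C_1$, and some $\mu$ has $P_\mu(M\le\ell_1)<1-\epsilon_0$.

By the upper tail bound, the concave function $u\mapsto\log P_\mu(M\le u)$ rises by at least $c$ between $\ell_1$ and $\tau+C/\tau$. Its slope to the left of $\ell_1$ is therefore at least $c\tau$. This proves the lower tail bound for this $\mu$, and Eq. (7) extends it to all $\mu$.

For (c), Eq. (9) gives $\lambda_k/\pi_k\ge E[M|\kappa=k]-1/K$. Projecting the gradient in Eq. (3) onto $V$ gives

$$\big|E[x1_k]-\lambda_k\theta_k/\tau\big|\le\pi_k/K. \tag{13}$$

Hence $|\theta_\kappa|\le2|E[x|\kappa]|+2$ unless $E[M|\kappa]<\tau-1$. By (a), the exception has probability at most $C/\tau$. Since $|\theta_k|\le\tau$, we may assume $t\le\tau$, and the first bound follows. The second follows from (b). ∎

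**Conditioning on $x$.** Write $u_k=a_k\cdot x+X_k$. The centered Gaussian vector $X$ is independent of $x$. Its covariance $\Gamma$ is positive definite, with

$$\Gamma_{kj}=\xi_k\cdot\xi_j\quad(j\ne k),\qquad \Gamma_{kk}=s_k^2=1-|a_k|^2.$$

Let $F(t)=P(X_j\le t_j\ \forall j)$, and let $\varphi_s$ be the density of $N(0,s^2)$. Define

$$f_k=\partial_kF,\quad h_k=f_k/F,\quad g_k=\varphi_{s_k}(t_k),\quad S_k=\sum_{j\ne k}\partial_k\partial_jF,\quad B_k=\sum_{j\ne k}\Gamma_{kj}\,\partial_k\partial_jF.$$

We evaluate these at $t_j=u-a_j\cdot x$ and regard them as functions of $(x,u)$. Then $F=P(M\le u|x)$, and $f_k\le g_k$ is the joint density of $(\kappa,M)$ given $x$.

Write $\langle G\rangle_\Omega=E\int G\,1_\Omega\,du$. We omit $\Omega$ for the whole space, and add a superscript $\mu$ when $E_\mu$ replaces $E$. Since $H_{kj}=\langle\partial_k\partial_jF\rangle$, Eq. (11) implies

$$\sum_k\langle B_k\rangle\le2/K. \tag{14}$$

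**Lemma 2.** *At every $(x,u)$,*

$$B_k\ge f_k\big[(\Gamma h)_k-s_k^2h_k\big], \tag{15}$$

$$s_k^2S_k-B_k=t_kf_k+s_k^2\,\partial_uf_k. \tag{16}$$

*Moreover, let $p_\nu$ be the density of $N(\nu,s_k^2)$ conditioned on $(-\infty,t_k]$. If its mean is at least $-(\Gamma h)_k$, then $h_k\le p_\nu(t_k)$.*

**Proof.** The function

$$\psi_k(v)=P(X_j\le t_j\ \forall j\ne k\,|\,X_k=v)$$

is log-concave, and $f_k=g_k\psi_k(t_k)$. The conditional mean of $X_j$ is $\Gamma_{kj}v/s_k^2$, so $B_k=-s_k^2g_k\psi_k'(t_k)$. It follows that $s_k^2\partial_k^2F=-t_kf_k-B_k$. Together with $\partial_uf_k=\partial_k^2F+S_k$, this gives Eq. (16).

Next compute $E[X_k;X\le t]$ by integration by parts, first in all coordinates and then in $X_k$ alone:

$$-F\,(\Gamma h)_k=E[X_k;X\le t]=-s_k^2f_k+s_k^2\int_{-\infty}^{t_k}\varphi_{s_k}\psi_k'\,dv.$$

Since $\psi_k'/\psi_k$ is nonincreasing, the last term is at least $s_k^2F\,\psi_k'(t_k)/\psi_k(t_k)=-FB_k/f_k$. This gives Eq. (15).

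Finally, the density $p$ of $X_k$ given $X\le t$ has mean $-(\Gamma h)_k$, and $p(t_k)=h_k$. The ratio $p/p_\nu$ is log-concave, so $\{p>p_\nu\}$ is an interval. If this interval contained the right endpoint $t_k$, then $p$ would have a strictly larger mean than $p_\nu$. ∎

We use the windows $\Omega_L=\{|x|^2\le L,\ |u-\tau|\le L/\tau\}$ for $1\le L\le\tau$.

**Lemma 3.** *We have $\langle F\,h^\top\Gamma h\rangle_{\Omega_\tau}\le Ce^{-c\tau}$ and $\sum_k\langle|B_k|\rangle\le Ce^{-c\sqrt\tau}$.*

**Proof.** *Outside the window.* The mixed derivatives $\partial_k\partial_jF$ are symmetric and nonnegative, and $(s_k^2+s_j^2)/2-\Gamma_{kj}\ge\max(0,-\Gamma_{kj})$. Summing Eq. (16) therefore bounds the negative parts of the $B_k$:

$$\sum_kB_k^-\le\sum_k\big(t_kf_k+s_k^2\partial_uf_k\big).$$

Let $\chi=1$ if $|x|^2>L$, and $\chi=\min\{1,(2\tau|u-\tau|/L-1)^+\}$ otherwise. Multiply by $\chi$, integrate by parts in $u$, and use Lemma 1(a):

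$$\sum_k\langle B_k^-\rangle_{\Omega_L^c}\le E\big[|M|+|x|+2\tau;\ \chi(x,M)>0\big]\le C\tau e^{-cL}. \tag{17}$$

*Inside the window.* Suppose $|x|^2\le L$ and $u\ge\tau-(L+1)/\tau$. Since $|a_k|^2+s_k^2=1$, Cauchy–Schwarz gives

$$t_k/s_k\ge\sqrt{u^2-|x|^2}\ge\sqrt{\tau^2-5L}.$$

Thus $Q(t_k/s_k)\le4e^{3L}/K$ and $s_k^2f_k\le2\tau e^{3L}/K$. Šidák's inequality yields

$$F\ge\exp(-16e^{3L}). \tag{18}$$

Apply concavity of $\log F$ between $u-1/\tau$ and $u$. On $\Omega_L$ this gives

$$\sum_kh_k=\partial_u\log F\le16\tau e^{3L},\qquad \sum_ks_k^2f_kh_k\le32\tau^2e^{6L}/K\le K^{-1/2}, \tag{19}$$

where we used $K\ge e^{\tau^2/2}$.

*Combining the bounds.* Sum Eq. (15) over $k$ and integrate over $\Omega_\tau$, whose length in $u$ is $2$. Eqs. (14), (17) and (19) give

$$\langle F\,h^\top\Gamma h\rangle_{\Omega_\tau}\le2/K+C\tau e^{-c\tau}+2K^{-1/2}.$$

This is the first assertion.

For the second, note that $|(\Gamma h)_k|\le(h^\top\Gamma h)^{1/2}$. On $\Omega_{\sqrt\tau}$, Eqs. (15) and (19) give

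$$\sum_kB_k^-\le16\tau e^{3\sqrt\tau}F\,(h^\top\Gamma h)^{1/2}+K^{-1/2}.$$

By Cauchy–Schwarz and the first assertion, the integral of this over $\Omega_{\sqrt\tau}$ is at most $Ce^{-c\tau}$. Adding Eq. (17) with $L=\sqrt\tau$ shows that $\sum_k\langle B_k^-\rangle\le Ce^{-c\sqrt\tau}$. Now use $|B_k|=B_k+2B_k^-$ and Eq. (14). ∎

From here on $L$ is fixed as $K\to\infty$. Put $I_L=\{k:|\theta_k|\le L\}$ and $u=\tau+v/\tau$. Expand $t_k^2/s_k^2$ and use $\varphi(\tau)\sim\tau/K$. Uniformly on $\Omega_L$ and for $k\in I_L$,

$$g_k=(1+o(1))\,\frac\tau K\,e^{-v+\theta_k\cdot x-|\theta_k|^2/2}. \tag{20}$$

**Lemma 4.** *For every fixed $L$, $\ \sum_{k\in I_L}\iint_{\Omega_L}|f_k-Fg_k|\,du\,dx\to0$.*

**Proof.** By Lemma 3 we can choose $\mu=\mu_K$ with $\sum_k\langle|B_k|\rangle^\mu\le Ce^{-c\sqrt\tau}$. On $\Omega_L$, the densities $p^*$ and $\varphi(\cdot-\mu)$ are bounded above and below independently of $K$.

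*Upper bound on $f_k$.* By Eq. (18) and Lemma 3, the part of $\Omega_L$ where $h^\top\Gamma h>\tau^{-6}$ has measure at most $C_L\tau^6e^{-c\tau}$. It contributes $o(1)$, because $\sum_{I_L}f_k\le C_L\tau$ by Eq. (20).

Elsewhere $|(\Gamma h)_k|\le\tau^{-3}$. The last part of Lemma 2 then applies with $\nu=\tau^{-2}$, since truncation at $t_k\sim\tau$ changes the mean by $o(\tau^{-3})$. It gives $h_k\le(1+o(1))g_k$. Hence

$$\sum_{I_L}\langle(f_k-Fg_k)^+\rangle^\mu_{\Omega_L}\to0. \tag{21}$$

*Upper bound on the mass of $Fg_k$.* Define

$$\Phi_k(\alpha)=P_\mu(u_k>u_j-\alpha\Gamma_{kj}\ \forall j\ne k)=\big\langle g_k\,\psi_k(t_k-\alpha s_k^2)\big\rangle^\mu.$$

The second form follows by conditioning on $x$ and $u_k$. The function $\Phi_k$ is log-concave, with $\Phi_k(0)=P_\mu(\kappa=k)$ and $\Phi_k'(0)=\langle B_k\rangle^\mu$.

Call $k$ *exceptional* if $\Phi_k'(0)>\tau^{-2}\Phi_k(0)$. Exceptional neurons have total winning probability at most $C\tau^2e^{-c\sqrt\tau}$ under $P_\mu$. By Lemma 1(b) there are $o(K)$ of them. By Eq. (20) they contribute $o(1)$ to $\sum_{I_L}\langle Fg_k\rangle^\mu_{\Omega_L}$.

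For every other neuron, $\Phi_k(\alpha)\le e^{2/\tau}\Phi_k(0)$ on $[0,2\tau]$. Average this over $\alpha\sim N(\tau,1)$, discarding the $o(1)$ probability outside that interval.

On $\Omega_L$ and for $k\in I_L$ we have $s_k\to1$ and $t_k-\tau s_k^2\to0$ uniformly. So the law of $t_k-\alpha s_k^2$ is within $o(1)$ of that of $X_k$ in total variation. Since $E\psi_k(X_k)\ge F$, it follows that

$$\langle Fg_k\rangle^\mu_{\Omega_L}\le e^{2/\tau}P_\mu(\kappa=k)+o(1/K).$$

Summation gives $\sum_{I_L}\langle Fg_k\rangle^\mu_{\Omega_L}\le1+o(1)$.

*Conclusion.* Use $|z|=2z^+-z$ and Eq. (21):

$$\sum_{I_L}\langle|f_k-Fg_k|\rangle^\mu_{\Omega_L}\le1-P_\mu\big(\kappa\in I_L,\ (x,M)\in\Omega_L\big)+o(1).$$

By Lemma 1 and Eq. (7), the upper limit of the right side tends to zero as $L\to\infty$. The left side increases with $L$, so it tends to zero for every fixed $L$. ∎

**Proof of Theorem 1.** Put

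$$Z_K(x)=\frac{p_{\rho_K}(x)}{\varphi(x)}=\frac1K\sum_ke^{\theta_k\cdot x-|\theta_k|^2/2}.$$

We combine Lemma 4 with Eq. (20). The neurons outside $I_L$ become negligible as $L\to\infty$. For $f_k$ this is Lemma 1(c). For $Z_K$ it holds because $e^{\theta\cdot x-|\theta|^2/2}\to0$ as $|\theta|\to\infty$, locally uniformly in $x$. Therefore

$$\sum_k\big|f_k/\tau-p(k|x)\,Z_Ke^{-v}F\big|\to0\quad\text{in }L^1_{\rm loc}(dx\,dv).$$

Since $\sum_kf_k/\tau=\partial_vF$, this implies

$$\partial_vF-Z_Ke^{-v}F\to0\quad\text{in }L^1_{\rm loc}(dx\,dv). \tag{22}$$

Hence $\sum_k|f_k/\tau-p(k|x)\partial_vF|\to0$ in $L^1_{\rm loc}$ as well. After multiplication by $p^*$, both terms are probability densities of $(x,k,v)$ with the same $(x,v)$-marginal. This marginal is tight by Lemma 1(a), so the convergence holds in total variation. Integrating out $v$ proves the main assertion. Tightness of $\rho_K$ is Lemma 1(c).

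For the spike-triggered average, integrate Eq. (16) over $u$. On $I_L$ we have $s_k^2=1+O(\tau^{-2})$, and $\sum_{I_L}\langle|t_k-\tau|f_k\rangle=O(1/\tau)$ by Lemma 1(a). With Lemma 3 this gives

$$\sum_{I_L}E\Big|\int S_k\,du-\tau q_k(x)\Big|\to0. \tag{23}$$

In particular $\sum_{I_L}|H_k-\tau\pi_k|\to0$. Eqs. (9) and (13) now yield

$$\sum_{I_L}|\lambda_k-\tau\pi_k|\to0,\qquad \sum_{I_L}\big|E[(x-\theta_k)1_k]\big|\to0. \tag{24}$$

Together with Lemma 1(c), this proves the last assertion. ∎

### Details to Expectation Maximization

**Proof of Theorem 2(a).** By Eq. (22), the $v$-derivative of $F\exp(Z_Ke^{-v})$ tends to zero in $L^1_{\rm loc}$. Integrate it from $v$ to $v'$, let $K\to\infty$, and then let $v'\to\infty$ using Lemma 1(a). For every $v$ we get

$$E\big|F-\exp(-Z_Ke^{-v})\big|\to0.$$

The second term is the distribution function of $\log Z_K(x)$ plus a standard Gumbel variable, whose mean is $\gamma$. Tightness of $\rho_K$ gives $-C(1+|x|)\le\log Z_K\le|x|^2/2$. This bound and Lemma 1(a) make both families uniformly integrable, so their means differ by $o(1)$. ∎

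**Proof of Theorem 2(b).** Along the subsequence, Theorem 1 shows that $(x,\theta_\kappa)$ converges in law to $(x,\theta)$. Eq. (24) gives $E[(x-\theta)\chi(\theta)]=0$ for every continuous $\chi$ of compact support. This is the first condition.

For the second, fix a unit vector $e\in V$, and let $e_k$ be its projection orthogonal to $w_k$. Eqs. (4) and (8) give

$$E[(e_k\cdot y)^2\delta_k]\le\lambda_k+\pi_k/K. \tag{25}$$

A direct calculation shows that

$$e_k\cdot y=e\cdot(x-\theta_k)-(e\cdot\theta_k)Y_k,\qquad Y_k=\frac{(u_k-\tau)-\sigma(\varepsilon_k-\sigma\tau)}{\tau(1-\sigma^2)}.$$

Consider the measure on ties $\omega=\tau^{-1}\sum_{I_L}E[\delta_k\,\cdot\,]$. By Eq. (23), its $(x,k)$-marginal is within $o(1)$ in total variation of the law of $(x,\kappa)$ restricted to $I_L$. We claim that $Y_k\to0$ in $\omega$-measure.

First, integrate Eq. (16) against $\min(1,|u-\tau|)$. Lemmas 1(a) and 3 give $\omega(|u_k-\tau|>1)=O(1/\tau)$.

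Second, integration by parts in $\varepsilon_k$ gives

$$\sum_k\sigma E\big[|\varepsilon_k-\sigma\tau|\,\delta_k\big]\le E\big[|\varepsilon_\kappa|\,|\varepsilon_\kappa-\sigma\tau|\big]+1.$$

It suffices to show that the right side is $o(\tau^2)$. Under $P_0$, the variable $\varepsilon_k-\sigma u_k$ is independent of $u_k$ and has variance at most one. For fixed $t$, therefore,

$$P_0\big(M>\tau-t/\tau,\ |\varepsilon_\kappa-\sigma M|>\sqrt\tau\big)\le2KQ(\tau-t/\tau)\,Q(\sqrt\tau)\to0.$$

By Eq. (7) and Lemma 1(a), $\varepsilon_\kappa/\tau-\sigma\to0$ in probability. The bound $E\max_k\varepsilon_k^4=O(\tau^4)$ supplies uniform integrability, and the claim follows.

Now let $\chi\ge0$ be continuous and supported in $|\theta|<L$. Multiply Eq. (25) by $\chi(\theta_k)/\tau$, truncate the square at a level $A$, and sum over $k$. By the claim and Eq. (24), the limit is

$$E\big[\chi(\theta)\min\{A,(e\cdot(x-\theta))^2\}\big]\le E\chi(\theta).$$

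Letting $A\to\infty$ proves the second condition. ∎

**Proof of the Corollary.** Since $\theta=E[x|\theta]$, it has finite second moment, and

$$E\,xm^\top=E\,x\theta^\top=E\,\theta\theta^\top=E\Sigma+E\,mm^\top.$$

As $\nabla m=\Sigma$, integration by parts gives $E(x-\mu)m^\top=E\Sigma$. Hence

$$E\,\mu m^\top=E\,mm^\top. \tag{26}$$

Put $\Xi=E\mu\mu^\top-E\theta\theta^\top$. Then $\Xi=E\operatorname{Cov}(x|\theta)-I\preceq0$. By Eq. (26), $E(\mu-m)(\mu-m)^\top=E\Sigma+\Xi$, which proves part 1.

The best affine estimator is $\hat\mu=Ax+c_0$ with $A$ symmetric and positive semidefinite. We have $E(\mu-m)=0$ and $E\,x(\mu-m)^\top=\Xi$. Thus

$$E|\mu-m|^2=E\,\mu\cdot(\mu-m)=E(\mu-\hat\mu)\cdot(\mu-m)+\operatorname{tr}A\Xi.$$

The trace is nonpositive, and Cauchy–Schwarz proves part 2.

Finally,

$$E|\theta-\mu|^2=E\operatorname{tr}\Sigma+E|\mu-m|^2\le2E\operatorname{tr}\Sigma\le2E|x-\theta|^2\le2r.$$

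Markov's inequality at distance $\Delta/2$ proves part 3. ∎

### Details to causes on a line

**Proof of Theorem 3.** Let $\rho$ satisfy Eq. (6). These conditions are invariant under a common translation, so assume that the line contains the origin.

For $e$ orthogonal to the line, Eq. (26) gives $e\cdot m\equiv0$. Differentiating gives $e^\top\Sigma e\equiv0$. Thus $\rho$ lives on the same line, the other coordinates factor out, and we may take $r=1$. Define

$$\mathcal K(\theta,\mu)=\int\frac{\varphi(x-\theta)\varphi(x-\mu)}{p_\rho(x)}\,dx,\qquad D(\theta)=\int\mathcal K(\theta,\mu)P^*(d\mu).$$

Both functions are analytic, since $\varphi/p_\rho$ grows at most exponentially. Also $\int\mathcal K(\theta,\mu)\rho(d\mu)=1$. The density of $x$ given $\theta$ is $\varphi(x-\theta)p^*(x)/(p_\rho(x)D(\theta))$, so Eq. (6) becomes

$$D'=0,\qquad D''\le0\qquad\text{on the support of }\rho. \tag{27}$$

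If $D$ is constant, it equals $\int D\,d\rho=1$. Then $\int(p^*)^2/p_\rho=\int D\,dP^*=1$, which forces $p_\rho=p^*$. Fourier transformation gives $\rho=P^*$. Suppose from now on that $D$ is not constant.

*Step 1: the support is finite.* It is discrete by analyticity. Integration by parts gives $D'/D=E[m^*(x)-m(x)|\theta]$, where $m^*$ is the bounded true posterior mean.

Suppose the support were unbounded above. Then $m(x)$ would increase to infinity. The law of $x$ given $\theta$ is an exponential family with full support, so it increases stochastically to infinity with $\theta$. Hence $D'<0$ for all large $\theta$, contradicting Eq. (27). The lower end is treated in the same way. Write the support as $\vartheta_1<\dots<\vartheta_d$.

*Step 2: counting zeros.* Call a $j$-dimensional space of smooth functions on $\mathbb R$ *Chebyshev* if each nonzero member has at most $j-1$ zeros, counted with multiplicity. In such a space, Hermite interpolation of up to $j$ data is always possible. We use three classical facts.

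- An exponential polynomial with $j$ coefficients and real exponents has at most $j-1$ real zeros. An exponential sum has no more real zeros than sign changes in its ordered coefficients [23].
- The Gaussian convolution of a nonzero continuous function of at most exponential growth has no more zeros, with multiplicity, than the function has sign changes [23].
- If nested spaces of dimensions $1,\dots,j$ all have nowhere vanishing Wronskians, the largest is Chebyshev [24].

Start from the constants and adjoin $\mathcal K(\cdot,\vartheta_1),\dots,\mathcal K(\cdot,\vartheta_{d-1})$ one at a time. Since $1=\sum_i\rho(\{\vartheta_i\})\mathcal K(\cdot,\vartheta_i)$, a member of the $j$-th space has at most $j-1$ sign changes in its coefficients. By the first two facts each of these spaces is Chebyshev. The last one is

$$\mathcal U_0=\operatorname{span}\{\mathcal K(\cdot,\vartheta_i):i\le d\}.$$

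Next adjoin the functions $\partial_\mu\mathcal K(\cdot,\vartheta_i)$ one at a time, obtaining a space $\mathcal U_1$ of dimension $2d$. Finally, obtain $\mathcal U_2$ by adjoining either one $\mathcal K(\cdot,\mu)$ with $\mu$ outside the support, or one $\partial_\mu^2\mathcal K(\cdot,\vartheta_i)$. The first two facts show that all these spaces are Chebyshev too.

Their Wronskians therefore never vanish. For a space that contains the constants, the Wronskian equals that of its space of derivatives. By the third fact, the derivative spaces $\mathcal U_0',\mathcal U_1',\mathcal U_2'$ are Chebyshev, of dimensions $d-1$, $2d-1$ and $2d$.

*Step 3: a functional with positive coefficients.* By counting dimensions, some nontrivial combination

$$\Lambda f=\sum_{i=1}^d\big(\alpha_if'(\vartheta_i)+\beta_if''(\vartheta_i)\big)$$

vanishes on $\mathcal U_1$. Not all $\beta_i$ are zero, because $\mathcal U_1'$ interpolates arbitrary values at $d$ points.

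For $i<d$, choose a nonzero $f'\in\mathcal U_1'$ that vanishes at $\vartheta_i$ and $\vartheta_{i+1}$, and vanishes doubly at the other support points. These $2d-2$ zeros exhaust the allowed number. So $f''(\vartheta_i)$ and $f''(\vartheta_{i+1})$ are nonzero and have opposite signs. Now $\Lambda f=0$ makes $\beta_{i+1}$ a positive multiple of $\beta_i$. We may therefore take all $\beta_i>0$.

*Step 4: the contradiction.* Let $G(\mu)=\Lambda\mathcal K(\cdot,\mu)$. By construction $G(\vartheta_i)=G'(\vartheta_i)=0$.

By Hermite interpolation in $\mathcal U_2'$, the functional $\Lambda$ does not vanish on any choice of $\mathcal U_2$. Hence $G\ne0$ off the support, and $G''(\vartheta_i)\ne0$. So $G$ has one strict sign off the support, shared by all $G''(\vartheta_i)$. This sign is positive, because

$$\sum_i\beta_iG''(\vartheta_i)=\Lambda G=\int\frac{\big(\Lambda\varphi(x-\cdot)\big)^2}{p_\rho(x)}\,dx>0.$$

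By Eq. (27),

$$\int G\,dP^*=\Lambda D=\sum_i\beta_iD''(\vartheta_i)\le0.$$

Thus $P^*$ lives on the points $\vartheta_i$, and $D\in\mathcal U_0$. But $D'$ has $d$ zeros and lies in a Chebyshev space of dimension $d-1$. So $D$ is constant, a contradiction.

Every limit point of the tight sequence $\rho_K$ therefore equals $P^*$. For each $x$, the posterior under $\rho_K$ converges weakly to $P^*(\cdot\,|x)$. Theorem 1 and dominated convergence complete the proof. ∎

### Details to convergence of learning

**Proof of Theorem 4.** For $\sigma>0$, the potentials given $\mu$ have a nondegenerate Gaussian density, whose mean and covariance are polynomial in $W$. So $J$ is real analytic on a compact analytic manifold. By Łojasiewicz's theorem [25], every trajectory of its gradient flow converges to a critical point.

We exclude saddles by the argument of [26]. Suppose the full Hessian at a critical point has a positive eigenvalue. By the center-stable manifold theorem [27], the point has a neighborhood in which all forward orbits that never leave lie in a submanifold of positive codimension.

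Countably many such neighborhoods cover all these critical points. The preimages of the submanifolds under the flow at integer times form a null set. Outside this set, the limit has zero gradient and negative semidefinite Hessian. It has $\pi_k>0$, and so it is stable.

Eq. (4) defines an open set, which therefore contains $W(T)$ for all large $T$. One step of Eq. (2) has mean $\eta\nabla J+O(\eta^2)$ and variance $O(\eta^2)$. Doob's and Gronwall's inequalities show that the iterates follow Eq. (3) on $[0,T]$ in probability as $\eta\to0$. ∎

### Details to binary spike inputs

**Proof of Theorem 5.** Since $\sigma>0$, each winning probability is a smooth function, with bounded derivatives, of the $K$ synaptic drives. Also $E\,bb^\top\preceq(1+R^2)I$. The mean dynamics for binary inputs therefore has a Lipschitz constant independent of $N$.

At weights of the form $Uw_k$, the winning probability of a neuron is a smooth function $f(z)$ of $z=U^\top b$. Let $U_i$ be the rows of $U$. Expanding $f$ in the single variable $b_i$ gives

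$$E_\mu[b_if(z)]=U_i\cdot\big(\mu E_\mu f+E_\mu\nabla f\big)+O(|U_i|^2).$$

The vector of errors has norm $O(\sqrt n\max_i|U_i|)$, which tends to zero.

By the Lindeberg central limit theorem, $z$ converges in law to $N(\mu,I_n)$ given $\mu$. So the bracket tends to the Gaussian expectation $E_\mu[yf(y)]$, by integration by parts. After averaging over $\mu$, this convergence is uniform in $W$, by equicontinuity and compactness.

Gronwall's inequality now shows that the mean trajectory for binary inputs stays within $o(1)$ of $(Uw_k(t))_k$ on $[0,T]$. For fixed $N$, the online rule follows this trajectory as $\eta\to0$, as in Theorem 4. The central limit theorem then gives the convergence of $(\mu,x,\kappa)$.

Finally, since $b_i^2=1$, the log-likelihood equals, up to a constant,

$$\sum_i\log\big(1+(U\mu)_ib_i\big)=\mu\cdot x-|\mu|^2/2+O\big(R^3\max_i|U_i|\big).$$

This holds uniformly in $b$ and $\mu$, which proves the statement about the posterior. ∎
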